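# Polynomial-Time Transfer Learning of Constant-Depth Networks from Randomly Varied Source Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galanti, Wolf and Hazan model transfer learning by a factory, which is a distribution over source tasks, and bound the data needed to transfer a neural network. We show that suitable factories also remove the computational obstacle to learning the network. For every fixed depth, our algorithm learns a target network with worst-case weights under an arbitrary distribution of bounded inputs. It uses two binary-labeled examples from each source task. Its time is polynomial in the width, the inverse error, an inverse margin parameter, and a $\chi^2$ bound on the variation between the input distributions of the tasks. The exponent is exponential in the depth.

The result holds for sign and ReLU networks under recursive factories. In these, sources branch off from the target at every hidden layer, give at least inverse-polynomial relative weight to the neurons that the target uses, and draw their remaining thresholds uniformly from the full range. For sign networks with a margin on Boolean inputs, it also holds when each source is the target plus Gaussian parameter noise with a half-Cauchy scale in each layer.

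Under a standard lattice assumption, these networks cannot be learned in polynomial time without sources. Under the same assumption, for recursive factories of depth at least four, one example per task is not enough, the last level alone is not enough, and the exponent must grow with the depth.

## 1 Introduction

Networks are routinely trained on many source tasks before they are applied to a target task. The usual explanation of the benefit is statistical: the sources determine the shared weights, and fewer target examples are needed. Galanti et al. (2016) made this precise. Their transferring rules minimize a source error over all values of the shared weights, and no efficient way to do so is known. For a single task, even networks with one hidden layer are cryptographically hard to learn (Klivans & Sherstov, 2009).

Galanti et al. prove that for binary classification in their adversary model, a class is transferable exactly when it is learnable. They close by proposing *recursive* factories, in which tasks are related through a tree, as a model of a learner whose past tasks promote later ones. We ask whether such tasks can make an intractable network tractable.

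As an illustration, consider annotators who share a visual pathway up to some layer. Above that layer they differ, and each has individual firing thresholds. Every annotator labels two images, and no image is shown twice. The learner does not know how closely any annotator is related to the target, and never observes a hidden neuron.

We show that such data suffices at every fixed depth, under the conditions listed in the abstract (Theorem 2). There is no rank, sparsity or fan-in condition on the target. Galanti et al. also view noisy copies of one concept as a factory. We show that Gaussian parameter noise of a random scale in each layer makes every constant-depth threshold circuit with polynomially bounded integer weights learnable in polynomial time (Theorem 3).

One mechanism lies behind both results. A neuron is a steep function of its pre-activation $z$, so approximating it requires a high degree and too many monomials. However, the functions $ze^{-vz^2}$ form a ladder. It starts at $z$, each rung is nearly a cubic in $z$ and the previous rung, and $\mathrm{sign}(z)$ is an integral of the rungs. Random variation between tasks puts every rung in the linear span of the tasks. The learner can therefore form all cubic monomials of its features, keep the few directions that help to predict source labels, and repeat. The degree grows while the dimension stays bounded, and no rung is lost.

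**Table 1: Summary of notation**

| Symbol | Meaning |
|---|---|
| $\mathcal D,\ t$ | a factory, a task |
| $p,\ \rho$ | the mean input distribution, the overlap parameter |
| $L,\ M,\ \gamma$ | depth, width, regularity parameter |
| $z_i,\ h_i,\ \iota(i)$ | pre-activation, output and influence of neuron $i$ |
| $\lVert f\rVert,\ \lVert f\rVert_A$ | the $L^2(p)$ norms of $f$ and of $f1_A$ |
| $\lVert f\rVert_{\mathcal D}$ | the factory norm (Definition 3) |
| $C$ | an absolute constant that may change between occurrences |

## 2 Background

**Factories** A task $t$ is a distribution over $\mathcal X\times\{\pm1\}$, where $\mathcal X\subseteq[-1,1]^d$. A factory $\mathcal D$ is a distribution over tasks (Baxter, 2000; Galanti et al., 2016). The learner draws tasks independently and receives a separate i.i.d. sample from each.

Let $p_t$ be the input distribution of $t$, and let $p=\mathbb E_t\,p_t$. The factory has *overlap* $\rho\ge1$ if $p_t\ll p$ almost surely and $\mathbb E_t\|dp_t/dp\|^2\le\rho$. A common input distribution gives $\rho=1$. Target examples have inputs drawn from $p$, and the target error is measured under $p$.

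**Networks** A network of depth $L\ge2$ has layers $0,\dots,L$, each of size at most $M$. Layer $0$ is the input. A neuron $i$ in a later layer applies weights $w_i$ to the outputs $h$ of the preceding layer and computes

$$a_i=w_i\cdot h,\qquad z_i=a_i+b_i,\qquad h_i=\sigma_i(z_i).$$

Here $\sigma_i$ is the sign function, with $\mathrm{sign}(0)=1$, or the ReLU. We call $b_i$ the *threshold*. Layer $L$ is a single sign neuron, whose output is the label.

A network is *normalized* if $\|w_i\|_1\le1/4$ and $|b_i|\le1/2$ for all $i$. Then $|a_i|\le1/4$ and $|z_i|,|h_i|\le1$. Every network can be normalized by rescaling its layers.

A normalized network is *$\gamma$-regular* if each of its sign neurons satisfies

$$p(|z_i|\le r)\le r/\gamma\qquad\text{for all } r>0. \tag{1}$$

This holds if the network has *margin* $\gamma$, meaning that $|z_i|\ge\gamma$ almost surely for each sign neuron. Nothing is required of ReLU neurons.

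The *influence* $\iota(i)$ is the largest absolute product of the weights along a path from $i$ to the output. The output neuron has influence $1$.

**Hardness of learning** Consider a sign network on $\{\pm1\}^d$ with integer parameters and $\|w_i\|_1+|b_i|\le W$. Replacing each $z_i$ by $(2z_i+1)/(8W+4)$ gives an equivalent normalized network with margin $1/(8W+4)$. We speak of *polynomial weight* when $M$ and $W$ are polynomial in $d$.

Klivans & Sherstov (2009) prove that a polynomial-time PAC learner for depth-two sign networks of polynomial weight, even an improper one, would solve the $\tilde O(n^{1.5})$-unique shortest vector problem in polynomial time. By the *lattice assumption* we mean that this problem has no such algorithm.

We count arithmetic operations and treat the spectral decomposition of a symmetric matrix as a polynomial-time step. Unmarked norms of vectors and matrices are Euclidean and operator norms.

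## 3 Problem setup

Fix a normalized target network $c$. Each factory below generates a random network, which labels the examples of a source task. The input distribution $p_t$ is drawn independently of this network.

### 3.1 The recursive factory

**Definition 1** (Recursive factory). *A recursive factory around $c$ generates a network as follows.*

**Step 1** *Choose a level $j$ uniformly from $\{1,\dots,L-1\}$. Copy from $c$ the layers below $j$, and the weights and activations of layer $j$.*

**Step 2** *Add at most $L-j$ further layers, ending in one sign neuron. Their architecture and normalized weights come from an arbitrary distribution, which may depend on $c$ and $j$.*

**Step 3** *Draw all thresholds in layers $j$ and above independently and uniformly from $[-1/2,1/2]$.*

*For a neuron $i$ in layer $j$, let $\pi_i$ be the product of weights of largest absolute value among the paths from $i$ to the new output. The factory has usage $\alpha\in(0,1]$ if $\mathbb E[\pi_i^2\mid j]\ge\alpha^2\iota(i)^2$ for every hidden neuron $i$ of $c$.*

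One can picture a tree in which each step down fixes the thresholds of one layer and the weights of the next. The target is an arbitrary leaf. A source follows the target's branch for a while and then descends at random. The learner is told neither the level nor the distribution in Step 2.

If Step 2 copies the target, so that tasks differ only in their thresholds, then $\alpha=1$. If it uses fully connected layers with weights $\pm1/(4M)$, then $\alpha=(4M)^{-L}$ works for every target.

### 3.2 The noisy factories

**Definition 2** (Noisy factories). *The mutation factory around $c$ redraws each threshold uniformly from $[-1/2,1/2]$, independently with probability $1/S$, where $S$ is the number of neurons.*

*The Gaussian factory around $c$ draws independent scales $s_1,\dots,s_L>0$ with the half-Cauchy density $2/(\pi(1+s^2))$. It adds independent $N(0,s_j^2)$ noise to every weight and threshold of layer $j$, including the zero weights.*

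### 3.3 Exposure

The *signal* of a task is $c_t(x)=\frac{dp_t}{dp}(x)\,\mathbb E_t[y\mid x]$. It satisfies $\mathbb E_t\|c_t\|^2\le\rho$, and for bounded $F$,

$$\mathbb E_{(x,y)\sim t}[yF(x)]=\mathbb E_p[c_tF]. \tag{2}$$

**Definition 3** (Factory norm). *For $f\in L^2(p)$, let*

$$\|f\|_{\mathcal D}=\inf\Big\{(\mathbb E\beta^2)^{1/2}\ :\ f=\mathbb E_{t\sim\mathcal D}[\beta(t)\,c_t]\Big\}.$$

The coefficient $\beta$ may depend on all the randomness that generated $t$, since conditioning on $t$ does not increase its norm. It appears only in the analysis.

**Definition 4** (Exposure). *A function $z:\mathcal X\to[-1,1]$ is $R$-exposed if*

$$\|z\|_{\mathcal D}\le R\qquad\text{and}\qquad\|ze^{-vz^2}\|_{\mathcal D}\le R\,(v+1/v)\quad\text{for all }v>0.$$

*A neuron is $R$-exposed if its pre-activation is.*

## 4 Results for general factories

In this section, $\mathcal D$ is any factory with overlap $\rho$. The proofs are in Appendix A.

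### 4.1 The transferring rule

A *representation* with dimension $D$ and bound $B$ is a map $\psi:\mathcal X\to\mathbb R^D$ together with a set $A\subseteq\mathcal X$ on which $\|\psi(x)\|\le B$. Its *cubic features* are

$$F(x)=(1,\psi(x))^{\otimes3}\,1_A(x).$$

On $A$, a product of up to three affine functions of $\psi$ equals $\theta\cdot F$, where $\|\theta\|$ is the product of their coefficient norms. The learner starts from $\psi(x)=x$ and $A=\mathcal X$ and repeats the following round.

> **Algorithm 1: One round of the transferring rule**
>
> **Input:** a representation $(\psi,A)$ with bound $B$, and parameters $H\ge1$ and $\tau,\kappa\in(0,1)$. Put $\lambda=(\tau/(3H))^2$ and $K=(1+B^2)^{3/2}$.
>
> 1. Draw $\lceil32K^8/(\lambda^6\kappa)\rceil$ new source tasks, and two examples $(x,y),(x',y')$ from each.
> 2. Let $\hat\Sigma$ be the average of $F(x)F(x)^\top$. Let $\hat\Gamma$ be the positive semidefinite matrix nearest, in Frobenius norm, to the average of $yy'F(x)F(x')^\top$.
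> 3. Put $\hat G=\hat\Gamma^{1/2}(\hat\Sigma+\lambda I)^{-1}$. Let $\psi'(x)$ list the coordinates of $\hat GF(x)$ along the top $D'=\lceil4\rho/\lambda\rceil$ eigenvectors of $\hat G\hat\Sigma\hat G^\top$, or along all of them if there are fewer.
> 4. Put $B'=\sqrt{2\rho/\kappa}$ and $A'=\{x\in A:\|\psi'(x)\|\le B'\}$.
>
> **Output:** $(\psi',A')$.

**Lemma 1** (One round). *With probability at least $1-\kappa$, both of the following hold.*

1. *$p(A\setminus A')\le\kappa$.*
2. *For every $f$ with $\|f\|_{\mathcal D}\le H$ and every $\theta$ with $\|\theta\|\le H$, there is a vector $u$ such that*

$$\|u\|\le\|f\|_{\mathcal D}\qquad\text{and}\qquad\|f-u\cdot\psi'\|_{A'}\le\|f-\theta\cdot F\|_A+\tau.$$

Thus a function of small factory norm that is nearly cubic in the old features is nearly linear in the new ones. The bounds on the new dimension, the new features and the new coefficients do not depend on the old ones. This is why polynomially many rounds can be run.

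### 4.2 From exposure to efficient transfer

**Lemma 2** (One layer). *For $R\ge1$ and $\gamma,\epsilon\in(0,1)$, there is an explicit number $\epsilon'$, depending only on $R,\rho,\gamma,\epsilon$, with*

$$\big(\gamma\epsilon/(2R\rho)\big)^C\le\epsilon'\le\epsilon,$$

*for which the following holds. Let $H_0\ge1$, and let $(\psi,A)$ have dimension $D$ and bound $B$. Repeating Algorithm 1 produces a representation $(\psi',A')$ with bound at most $1/\epsilon'$ and cubic features $F'$. The numbers of operations, source tasks and evaluations of $(\psi,A)$ are polynomial in $D,B,H_0$ and $1/\epsilon'$.*

*With probability at least $1-\epsilon$, we have $p(A\setminus A')\le\epsilon$ together with the following implication. If $z$ is $R$-exposed and $\|z-\theta\cdot F\|_A\le\epsilon'$ for some $\|\theta\|\le H_0$, then*

$$\|\sigma(z)-\theta'\cdot F'\|_{A'}\le\epsilon\qquad\text{for some }\|\theta'\|\le1/\epsilon'.$$

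*Here $\sigma$ may be the ReLU, and it may be the sign if $z$ satisfies (1).*

The lemma holds for all exposed $z$ at once. The learner passes a whole layer without identifying any of its neurons.

**Theorem 1** (Efficient transfer). *Let $R\ge1$ and $\gamma,\epsilon\in(0,1)$, and let $\mathcal D$ have overlap $\rho$. Let $c$ be a normalized $\gamma$-regular network of depth $L$ and width $M$, in which every hidden neuron $i$ with $\iota(i)>0$ is $R/\iota(i)$-exposed. Put $Z=2R\rho M/(\gamma\epsilon)$.*

*There is an algorithm that, given only $L,M,R,\rho,\gamma,\epsilon$ and access to examples, outputs a classifier with expected error at most $\epsilon$ on $c$. It uses at most $Z^{C^L}$ operations and source tasks, two examples per source task, and at most $Z^C$ target examples.*

Running it with $\epsilon\delta$ in place of $\epsilon$ gives error at most $\epsilon$ with probability at least $1-\delta$. Like the 2-step programs of Galanti et al., it first builds a hypothesis class from the sources alone. This class consists of halfspaces over the learned features, and it serves every target that meets the hypothesis.

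## 5 Deep transfer learning

The proofs for this section are in Appendix B.

### 5.1 Efficient transferability vs. efficient learnability

**Lemma 3** (Random thresholds expose neurons). *Let $c$ be normalized. In a recursive factory around $c$ with usage $\alpha$, every hidden neuron $i$ with $\iota(i)>0$ is $C^L/(\alpha\,\iota(i))$-exposed. In the mutation factory it is $(CS)^L/\iota(i)$-exposed.*

**Lemma 4** (Gaussian noise exposes neurons). *Let $c$ be a normalized sign network on $\{\pm1\}^d$ with margin $\gamma$. In the Gaussian factory around $c$, every hidden neuron is $(CM/\gamma)^{2L}$-exposed.*

Inserting these lemmas into Theorem 1 gives the main results.

**Theorem 2** (Recursive transfer). *Fix $L$. Every normalized $\gamma$-regular network of depth $L$ and width $M$, with sign or ReLU hidden neurons, can be learned to expected error $\epsilon$ in time $\mathrm{poly}(M,\rho,1/\alpha,1/\gamma,1/\epsilon)$. The learner uses target examples and two examples per task from any recursive factory around the network with usage $\alpha$ and overlap $\rho$. The same holds for the mutation factory, with $\alpha$ omitted.*

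**Theorem 3** (Transfer from noisy copies). *Fix $L$. Every normalized sign network on $\{\pm1\}^d$ of depth $L$, width $M$ and margin $\gamma$ can be learned to expected error $\epsilon$ in time $\mathrm{poly}(M,\rho,1/\gamma,1/\epsilon)$. The learner uses target examples and two examples per task from its Gaussian factory with overlap $\rho$.*

**Corollary 1.** *Fix $L\ge2$, and let all tasks have one arbitrary input distribution on $\{\pm1\}^d$. Sign networks of depth $L$ and polynomial weight are learnable in polynomial time with the help of the mutation factory, the Gaussian factory, or any recursive factory of inverse-polynomial usage. Under the lattice assumption, they are not learnable in polynomial time from target examples alone.*

For $L=2$, the recursive factory has one level and is an ordinary weight-sharing model. The first-layer weights are shared, while the thresholds and output weights are specific to each task.

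### 5.2 Tradeoffs

**Examples per task, levels and depth** Three features of Theorem 2 cannot be removed.

**Theorem 4** (Limits). *Fix $L\ge4$. Consider normalized sign networks of depth $L$ on $\{\pm1\}^d$ with margin $\gamma$. Take the recursive factories that copy all the target's weights, with $\rho=1$. Under the lattice assumption, no algorithm running in time $\mathrm{poly}(M,1/\gamma,1/\epsilon)$ attains error $\epsilon$ with probability $9/10$ on all these problems if it obeys any one of the following restrictions:*

1. *It uses one example per source task.*
2. *It receives only sources of level $L-1$.*
3. *It uses at most $d^{L-2}$ source tasks.*

So two examples per task is optimal, sharing at the last level alone is insufficient, and the exponent must grow at least linearly with $L$. Our upper bound on the exponent is exponential in $L$, and we do not close this gap.

**Irrelevant tasks and noisy labels** Suppose that only a fraction $q$ of the tasks come from one of our factories, and that the rest are arbitrary tasks with input distribution $p$. Suppose also that source labels are flipped independently with probability $\eta<1/2$. Set $\beta=0$ on the extra tasks and divide it by $q(1-2\eta)$ elsewhere. Factory norms then grow by a factor of at most $1/(\sqrt q\,(1-2\eta))$, so Theorem 1 still applies.

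**Target examples** The gain we prove is computational. The number of target examples is polynomial, but we do not claim that it matches the statistical bounds of Galanti et al.

## 6 Related Work

The statistical theory of learning from random tasks goes back to Baxter (2000). It was developed by Galanti et al. (2016), Maurer et al. (2016), Aliakbarpour et al. (2024) and Alon et al. (2024), and under task diversity assumptions by Tripuraneni et al. (2020) and Du et al. (2021). For networks, these guarantees concern empirical minimizers that are not known to be efficiently computable.

Efficient algorithms exist for shared linear representations (Kong et al., 2020; Tripuraneni et al., 2021). Bakshi et al. (2019) and Ge et al. (2019) learn one hidden ReLU layer in polynomial time from real output vectors, under rank conditions and with Gaussian or symmetric inputs. We know of no published polynomial-time algorithm for worst-case networks and arbitrary input distributions that uses only separately sampled binary tasks, none of which is required to compute a hidden neuron.

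The closest work concerns hierarchical supervision. Rivest & Sloan (1994) let a teacher label each subconcept in turn. Daniely (2026) learns hierarchies in which each label is a low-degree polynomial threshold function of simpler labels. He shows that random majorities of the gates of a bounded fan-in circuit form such a hierarchy. His result allows polynomial depth, which ours does not, but it requires every instance to carry all the labels. Angluin et al. (2009) learn circuits by choosing values to inject on wires. Our path argument resembles their test paths, although our learner neither chooses nor sees the perturbations.

Several parts of Algorithm 1 have precedents. Alternating polynomial expansion with linear reduction appears in Livni et al. (2013) and Daniely et al. (2024). Taking principal components of task predictors is due to Ando & Zhang (2005). Estimating their second moment from independent examples of one task appears in Kong et al. (2020). Reaching high-degree functions through a chain of lower-degree ones is the staircase idea of Abbe et al. (2021). What we add is that random variation between tasks supplies a numerically stable chain for each relevant neuron of a worst-case network, and that the chain can be followed without finding the neuron.

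## 7 Conclusions

At constant depth, recursive and noisy factories turn a cryptographically hard learning problem into a sequence of regressions and eigenvalue computations. The differences between tasks, and not only their common part, drive the algorithm.

Two questions remain. One is the right dependence of the exponent on the depth. The other is whether two examples per task suffice when sources share whole layers, thresholds included, and are independently random above them. Our proof does not cover that case, because it needs the intermediate rungs of the ladder.

## A Proofs for the claims in Section 4

### Lemma 1

**Exact moments.** Define

$$\Sigma=\mathbb E_p[FF^\top],\qquad\mu_t=\mathbb E_p[c_tF],\qquad\Gamma=\mathbb E_t[\mu_t\mu_t^\top],\qquad G=\Gamma^{1/2}(\Sigma+\lambda I)^{-1}.$$

The two examples of a task are independent given the task. Hence (2) gives $\Gamma=\mathbb E[yy'F(x)F(x')^\top]$.

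By Cauchy–Schwarz, $(\xi\cdot\mu_t)^2\le\|c_t\|^2\,\xi^\top\Sigma\xi$ for every $\xi$. Taking $\xi=(\Sigma+\lambda I)^{-1}\mu_t$ gives $\mu_t^\top(\Sigma+\lambda I)^{-1}\mu_t\le\|c_t\|^2$. Therefore

$$\mathbb E_p\|GF(x)\|^2=\mathbb E_t\big[\mu_t^\top(\Sigma+\lambda I)^{-1}\Sigma(\Sigma+\lambda I)^{-1}\mu_t\big]\le\rho. \tag{3}$$

Let $\|f\|_{\mathcal D}\le H$ and $\mu_f=\mathbb E_p[fF]$. If $f=\mathbb E[\beta c_t]$, then $\mu_f=\mathbb E[\beta\mu_t]$. So for all $\xi$,

$$|\xi\cdot\mu_f|\le\|f\|_{\mathcal D}\,\|\Gamma^{1/2}\xi\|.$$

It follows that $\mu_f=\Gamma^{1/2}u_0$ for some $u_0$ with $\|u_0\|\le\|f\|_{\mathcal D}$.

Now $u_0\cdot GF=\theta_f\cdot F$, where $\theta_f=(\Sigma+\lambda I)^{-1}\mu_f$. This vector minimizes $\|f-\theta\cdot F\|_A^2+\lambda\|\theta\|^2$. Thus, for every $\|\theta\|\le H$,

$$\|f-u_0\cdot GF\|_A\le\|f-\theta\cdot F\|_A+H\sqrt\lambda. \tag{4}$$

**Estimation.** Put $\zeta=\lambda^3/(4K^2)$. Since $\|F(x)\|\le K$, an average over $k$ tasks estimates $\Sigma$ or $\Gamma$ with mean squared Frobenius error at most $K^4/k$. Projection onto the positive semidefinite cone increases neither this error nor the Frobenius norm. By Markov's inequality, with probability at least $1-\kappa$, both $\|\hat\Sigma-\Sigma\|$ and $\|\hat\Gamma-\Gamma\|$ are at most $\zeta$. We assume this event, which does not depend on $f$ or $\theta$.

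Positive semidefinite matrices satisfy $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$. Together with the resolvent identity, this gives

$$\sup_x\|(\hat G-G)F(x)\|\le K\Big(\frac{\sqrt\zeta}{\lambda}+\frac{K\zeta}{\lambda^2}\Big)\le\sqrt\lambda. \tag{5}$$

So replacing $G$ by $\hat G$ in (4) costs at most $H\sqrt\lambda$.

**Reduction.** Let $Q=\hat G\Sigma\hat G^\top$ and $\hat Q=\hat G\hat\Sigma\hat G^\top$. By (3), (5) and $\sqrt\lambda\le1/3$, we have $\operatorname{tr}Q\le2\rho$. Since $\|\hat G\|\le K/\lambda$, we also have $\|\hat Q-Q\|\le\lambda/4$.

The eigenvalues of $Q$ after the first $D'$ are at most $2\rho/D'\le\lambda/2$. By Weyl's inequality, the discarded eigenvalues of $\hat Q$ are at most $3\lambda/4$. Hence $\xi^\top Q\xi\le\lambda\|\xi\|^2$ on the discarded subspace.

Let $u$ list the coordinates of $u_0$ along the retained eigenvectors. Then $\|u\|\le\|f\|_{\mathcal D}$ and $\|u_0\cdot\hat GF-u\cdot\psi'\|\le H\sqrt\lambda$. The three errors sum to $3H\sqrt\lambda=\tau$, and restricting to $A'$ does not increase the norm. This proves the second claim.

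Finally, $\mathbb E_p\|\psi'(x)\|^2\le2\rho$, so Markov's inequality gives $p(A\setminus A')\le\kappa$. $\square$

### Lemma 2

**Parameters.** Set

$$V=\Big\lceil\frac{256}{\gamma^2\epsilon^4}\Big\rceil,\qquad N=\Big\lceil\frac{16V^{5/2}}{\epsilon}\Big\rceil,\qquad\Delta=\frac VN,\qquad R_1=R\Big(V+\frac1\Delta\Big),$$

$$U=R_1\sqrt{2\rho N/\epsilon},\qquad\epsilon'=\frac{\epsilon}{48V^{3/2}U^2}.$$

Run $N$ rounds with $H=\max(H_0,2R_1^3)$, $\tau=\epsilon'/N$ and $\kappa=\epsilon/N$. All rounds have the same $D'$ and $B'$, and $B'\le U\le1/\epsilon'$. Each round adds polynomially many operations to the cost of evaluating the representation, so the total cost is as stated.

With probability at least $1-\epsilon$, Lemma 1 applies in every round. We assume this event. The removed mass is then at most $\epsilon$.

Let $(\psi_\ell,A_\ell)$ be the output of round $\ell$. Say that $f$ is *held with error $e$* after that round if $\|f-u\cdot\psi_\ell\|_{A_\ell}\le e$ for some $\|u\|\le R_1$. Such a function $u\cdot\psi_\ell$ is bounded by $U$ on $A_\ell$. If $\|f\|_{\mathcal D}\le R_1$, then by Lemma 1, $f$ is still held one round later, with error $e+\tau$.

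**Climbing the ladder.** Let $z$ satisfy the hypothesis, and put $g_\ell=ze^{-\ell\Delta z^2}$ for $0\le\ell<N$. Exposure gives $\|g_\ell\|_{\mathcal D}\le R_1$.

By Lemma 1, $g_0=z$ is held with error $\epsilon'+\tau$ after the first round. It is therefore held with error $2\epsilon'$ after every round.

Suppose that $g_0,\dots,g_{\ell-1}$ are held with error $E_\ell$ after round $\ell<N$. Let $\hat z$ and $\hat g$ be the approximations of $z$ and $g_{\ell-1}$ at that time. The function $(1-\Delta\hat z^2)\hat g$ is cubic in $\psi_\ell$, with coefficient norm at most $R_1+R_1^3\le H$. Moreover,

$$g_\ell-(1-\Delta\hat z^2)\hat g=\big[g_\ell-(1-\Delta z^2)g_{\ell-1}\big]+(1-\Delta z^2)(g_{\ell-1}-\hat g)+\Delta(\hat z^2-z^2)\hat g.$$

We bound the three terms on $A_\ell$.

- The first is at most $\Delta^2$ in absolute value.
- The second has norm at most $E_\ell$, because $0\le1-\Delta z^2\le1$.
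- The third has norm at most $\Delta(U+1)U\cdot2\epsilon'\le4\Delta U^2\epsilon'$.

By Lemma 1, $g_0,\dots,g_\ell$ are all held after round $\ell+1$ with error

$$E_{\ell+1}=E_\ell+\Delta^2+4\Delta U^2\epsilon'+\tau.$$

Starting from $E_1=\epsilon'+\tau$, we obtain

$$E_N\le V\Delta+6VU^2\epsilon'. \tag{6}$$

**Summing the rungs.** We have

$$\operatorname{erf}(\sqrt Vz)=\int_0^Vze^{-vz^2}\frac{dv}{\sqrt{\pi v}}.$$

Let $q_\ell=\int_{\ell\Delta}^{(\ell+1)\Delta}dv/\sqrt{\pi v}$, so that $\sum_{\ell<N}q_\ell\le2\sqrt V$. Let $\hat s=\sum_{\ell<N}q_\ell\hat g_\ell$, where $\hat g_\ell$ approximates $g_\ell$ after round $N$. Then $\hat s$ is linear in $\psi'=\psi_N$, has coefficient norm at most $2\sqrt VR_1$, and is bounded by $2\sqrt VU$ on $A'=A_N$.

The function $ze^{-vz^2}$ is $1$-Lipschitz in $v$. By (6),

$$\|\operatorname{erf}(\sqrt Vz)-\hat s\|_{A'}\le2\sqrt V(E_N+\Delta)\le4V^{3/2}\Delta+12V^{3/2}U^2\epsilon'\le\epsilon/2. \tag{7}$$

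We also use the pointwise bound $|\mathrm{sign}(z)-\operatorname{erf}(\sqrt Vz)|\le e^{-Vz^2}$.

**Sign.** If $z$ satisfies (1), then

$$\mathbb E_p\,e^{-2Vz^2}=\int_0^\infty4Vre^{-2Vr^2}p(|z|\le r)\,dr\le\frac1{\gamma\sqrt V}\le\frac{\epsilon^2}{16}.$$

With (7), this gives $\|\mathrm{sign}(z)-\hat s\|_{A'}\le3\epsilon/4$.

**ReLU.** Let $\hat z$ approximate $z$ after round $N$. Then

$$\mathrm{ReLU}(z)-\tfrac12\hat z(1+\hat s)=\tfrac12z\,(\mathrm{sign}(z)-\hat s)+\tfrac12(z-\hat z)(1+\hat s).$$

Since $|z|e^{-Vz^2}\le V^{-1/2}\le\epsilon/4$, the first term has norm at most $3\epsilon/8$ on $A'$. The second has norm at most $\epsilon'(1+2\sqrt VU)\le\epsilon/16$.

In both cases the approximation has degree at most two in $\psi'$ and coefficient norm at most $2\sqrt VR_1^2\le1/\epsilon'$. $\square$

### Theorem 1

**Parameters.** Put $\epsilon_L=1$ and $\epsilon_{L-1}=\gamma\epsilon^2/(64M)$. For $j=L-1,\dots,1$, let $\epsilon_j'$ be the number from Lemma 2 for exposure $R/\epsilon_j$ and accuracy $\epsilon_j$, and put

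$$\epsilon_{j-1}=\epsilon_j\epsilon_j'/(2M),\qquad H_j=1/\epsilon_j'.$$

Put $H_0=1$. The choice is not circular, because $\epsilon'$ in Lemma 2 does not depend on the incoming representation or its coefficient bound.

Starting from $\psi(x)=x$, apply Lemma 2 for $j=1,\dots,L-1$, using $H_{j-1}$ as the incoming coefficient bound. Let $F_j$ and $A_j$ be the resulting cubic features and sets.

Since $1/\epsilon_{j-1}\le(Z/\epsilon_j)^C$, the cost is at most $Z^{C^L}$. The total failure probability is at most $\sum_{j=1}^{L-1}\epsilon_j\le2\epsilon_{L-1}\le\epsilon/32$. If no failure occurs, the removed mass obeys the same bound. We assume this case.

**The hidden layers.** We claim that every neuron $i$ in layer $j\le L-1$ with $\iota(i)\ge\epsilon_j$ satisfies

$$\|h_i-\theta\cdot F_j\|_{A_j}\le\epsilon_j\qquad\text{for some }\|\theta\|\le H_j. \tag{8}$$

For $j=0$ this holds exactly. Assume it for layer $j-1$, where $j\le L$, and take $i$ in layer $j$ with $\iota(i)\ge\epsilon_j$.

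In $z_i=\sum_lw_{il}h_l+b_i$, replace each $h_l$ with $\iota(l)\ge\epsilon_{j-1}$ by its approximation. This costs at most $\epsilon_{j-1}/4$. Drop the other terms. For them $|w_{il}|\,\iota(i)\le\iota(l)<\epsilon_{j-1}$, so dropping them costs at most $M\epsilon_{j-1}/\epsilon_j$. Hence

$$\|z_i-\theta\cdot F_{j-1}\|_{A_{j-1}}\le2M\epsilon_{j-1}/\epsilon_j\qquad\text{for some }\|\theta\|\le\tfrac14H_{j-1}+\tfrac12\le H_{j-1}. \tag{9}$$

For $j<L$, the error bound in (9) equals $\epsilon_j'$, and $z_i$ is $R/\epsilon_j$-exposed. Lemma 2 now gives (8).

**The target step.** Write $F=F_{L-1}$ and $A=A_{L-1}$, and let $z$ be the pre-activation of the output neuron. Take $\theta$ from (9) with $j=L$, and put $r=\gamma\epsilon/4$. On $A$, the hinge loss of $\theta/r$ satisfies

$$\big(1-c(x)\,\theta\cdot F(x)/r\big)_+\le1\{|z|\le r\}+|z-\theta\cdot F|/r.$$

Off $A$ it equals $1$. By (1) and (9), its expectation is at most $\epsilon/4+\epsilon/8+\epsilon/32$.

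For a convex $K$-Lipschitz loss, stochastic gradient descent on $n$ examples has expected excess risk at most $HK/\sqrt n$ against vectors of norm at most $H$ (Shalev-Shwartz & Ben-David, 2014, Chapter 14). Here $H=H_{L-1}/r$ and $K=(1+H_{L-1}^2)^{3/2}$ are at most $Z^C$. Thus $Z^C$ target examples make the excess risk at most $\epsilon/2$.

The hinge loss bounds the classification error. Adding the failure probability $\epsilon/32$, the expected error is less than $\epsilon$. $\square$

## B Proofs for the claims in Section 5

Let $\tilde c$ be the random source network. It is independent of $p_t$, and $\mathbb E[dp_t/dp]=1$. Therefore $\mathbb E[\beta c_t]=\mathbb E[\beta\tilde c]$ whenever $\beta$ depends only on the randomness that generates $\tilde c$. It suffices to construct such coefficients.

### Lemma 3

**One neuron.** Fix a smooth function $\chi$ that equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. For a smooth function $f$, define

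$$\beta_f(b)=\tfrac12(\chi f)'(-b)\quad\text{if }\sigma=\mathrm{sign},\qquad\beta_f(b)=(\chi f)''(-b)\quad\text{if }\sigma=\mathrm{ReLU}.$$

For $b$ uniform on $[-1/2,1/2]$ and $|a|\le1/4$, integration by parts gives

$$\mathbb E\,\beta_f(b)=0,\qquad\mathbb E\big[\beta_f(b)\,\sigma(a+b)\big]=f(a). \tag{10}$$

Also $|\beta_f|\le C\|f\|_{C^2}$, with the norm taken on $[-1/2,1/2]$.

**One path.** Let $i=i_0,i_1,\dots,i_r$ be a path to the output of a normalized network, with weight product $\pi$. Let the thresholds on the path be independent and uniform, and fix all other parameters. Put

$$\beta_{\rm path}=\beta_f(b_{i_0})\prod_{l=1}^r\beta_{\rm id}(b_{i_l}),$$

where each factor is chosen for the activation of its neuron. Normalization gives $|a|\le1/4$ at every neuron for all these thresholds, so (10) always applies.

We integrate $\beta_{\rm path}\,\tilde c(x)$ from the output downward. Integrating $b_{i_r}$ replaces the label by $a_{i_r}$, a weighted sum of the outputs of the preceding layer. Only one term of this sum depends on $b_{i_{r-1}}$. When that threshold is integrated, the first identity in (10) removes all the other terms. The second replaces the remaining output by $a_{i_{r-1}}$, or by $f(a_{i_0})$ at the last step. Continuing down the path,

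$$\mathbb E[\beta_{\rm path}\,\tilde c(x)]=\pi f(a_i(x)),\qquad|\beta_{\rm path}|\le C^L\|f\|_{C^2}. \tag{11}$$

**The recursive factory.** Let $i$ lie in layer $j$. In a source of level $j$, the function $a_i$ is the same as in the target. Choose a path attaining $\pi_i$. This choice is made from the weights, which are independent of the new thresholds. Put

$$\beta=(L-1)\,1\{\text{level }j\}\,\frac{\pi_i}{\mathbb E[\pi_i^2\mid j]}\,\beta_{\rm path}.$$

By (11), $\mathbb E[\beta\tilde c]=f(a_i)$. The usage condition then gives

$$\|f(a_i)\|_{\mathcal D}\le\frac{\sqrt L\,C^L\|f\|_{C^2}}{\alpha\,\iota(i)}.$$

**The mutation factory.** Choose a path of the target with $|\pi|=\iota(i)$. Let $E$ be the event that exactly the thresholds on this path are redrawn. Then $\mathbb P(E)\ge S^{-L}(1-1/S)^S\ge S^{-L}/4$. The coefficient $\beta=1_E\,\beta_{\rm path}/(\pi\,\mathbb P(E))$ gives

$$\|f(a_i)\|_{\mathcal D}\le\frac{2S^{L/2}C^L\|f\|_{C^2}}{\iota(i)}.$$

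**Conclusion.** Let $b^*$ be the target's threshold at $i$, and take $f(a)=(a+b^*)e^{-v(a+b^*)^2}$ with $v\ge0$. Then $f(a_i)=z_ie^{-vz_i^2}$ and $\|f\|_{C^2}\le C(1+\sqrt v)$. The case $v=0$ gives the first condition of Definition 4. For $v>0$ we have $1+\sqrt v\le2(v+1/v)$, which gives the second. $\square$

### Lemma 4

Fix a hidden neuron $i$ in layer $j$, and any path from it to the output. We take $\beta=\beta_1\cdots\beta_L$, where $\beta_l$ depends only on the scale and noise of layer $l$. The layers are independent, so the $L^2$ norm of $\beta$ is the product of the norms of its factors.

For a single neuron, write $\bar h\in\{\pm1\}^\nu$ for its input vector with a constant $1$ appended, so $\nu\le M+1$. Write $\omega^*$ for its parameters in the target, so $\|\omega^*\|\le1$. Given the scale $s$ of its layer, its source parameters are $\omega\sim N(\omega^*,s^2I)$. Let $\varphi_s$ be the density of $N(0,s^2I)$.

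**Extracting a linear function.** For $\|\xi\|\le1$, put

$$\beta^\xi=2\cdot1\{s\ge1\}\sqrt{\frac{\pi\nu}2}\;\frac{\varphi_s(\omega)}{\varphi_s(\omega-\omega^*)}\;\frac{\xi\cdot\omega}s.$$

We have $\mathbb P(s\ge1)=1/2$. A standard Gaussian vector $g$ satisfies $\mathbb E[g\,\mathrm{sign}(g\cdot\bar h)]=\sqrt{2/(\pi\nu)}\,\bar h$. Changing measure therefore gives

$$\mathbb E[\beta^\xi\,\mathrm{sign}(\omega\cdot\bar h)]=\xi\cdot\bar h. \tag{12}$$

Given $s\ge1$, the product of the last two factors of $\beta^\xi$ has second moment

$$e^{\|\omega^*\|^2/s^2}\big(\|\xi\|^2+(\xi\cdot\omega^*)^2/s^2\big)\le2e.$$

So $\beta^\xi$ has norm at most $C\sqrt M$.

**Extracting a rung.** Let $z=\omega^*\cdot\bar h$, let $v>0$, and put $r=(2\nu v)^{-1/2}$. Under $N(\omega^*,r^2I)$, the mean of $\mathrm{sign}(\omega\cdot\bar h)$ is $\operatorname{erf}(z/(r\sqrt{2\nu}))$. Applying $-r\,\partial_r$ to this identity gives

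$$\mathbb E_{N(\omega^*,r^2I)}\Big[\Big(\nu-\frac{\|\omega-\omega^*\|^2}{r^2}\Big)\mathrm{sign}(\omega\cdot\bar h)\Big]=2\sqrt{\frac v\pi}\;ze^{-vz^2}.$$

Let $E$ be the event $r\le s\le(1+1/\nu)r$, and put

$$\beta^{(v)}=\frac{1_E}{\mathbb P(E)}\;\frac{\varphi_r(\omega-\omega^*)}{\varphi_s(\omega-\omega^*)}\;\frac12\sqrt{\frac\pi v}\,\Big(\nu-\frac{\|\omega-\omega^*\|^2}{r^2}\Big).$$

Then

$$\mathbb E[\beta^{(v)}\,\mathrm{sign}(\omega\cdot\bar h)]=ze^{-vz^2}. \tag{13}$$

On $E$, the density ratio is at most $(s/r)^\nu\le e$. Under $N(\omega^*,r^2I)$, the last factor has second moment $2\nu$. The half-Cauchy density gives $1/\mathbb P(E)\le\frac{\pi\nu}2(1/r+4r)$. Hence

$$\mathbb E\big[(\beta^{(v)})^2\big]\le C\nu^{5/2}\big(v^{-1/2}+v^{-3/2}\big)\le CM^3(v+1/v)^2.$$

**Preserving the lower layers.** For $l<j$, let $E_l$ be the event that the whole perturbation of layer $l$ has $\ell_1$ norm less than $\gamma$. The layer has at most $2M^2$ parameters. If $s_l\le\gamma/(4M^2)$, Markov's inequality shows that $E_l$ has conditional probability at least $1/2$. The density of $s_l$ is at least $1/\pi$ on $[0,1]$, so $\mathbb P(E_l)\ge\gamma/(8\pi M^2)$.

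Take $\beta_l=1_{E_l}/\mathbb P(E_l)$, which has norm at most $CM/\sqrt\gamma$. On $E_1\cap\dots\cap E_{j-1}$, the margin implies by induction that the layers below $j$ agree with the target for $p$-almost every $x$.

**Conclusion.** For $l>j$, let $\beta_l$ be $\beta^\xi$ for the path neuron of layer $l$, where $\xi$ is the coordinate vector of its predecessor on the path. By (12), integrating these layers from the top replaces the label by the source's output at neuron $i$.

In layer $j$, take $\beta_j=\beta^{\omega^*}$ to obtain $z_i$ by (12), or $\beta_j=\beta^{(v)}$ to obtain $z_ie^{-vz_i^2}$ by (13). Multiplying the norms of the factors proves the lemma. $\square$

### Theorem 4

Let $f$ be an unknown depth-two sign network of polynomial weight, normalized as in Section 2. We use $f$ as layers $1$ and $2$ of a target. We add known layers $3,\dots,L$, with zero thresholds, that pass its value to the output. In each case below the target has inverse-polynomial margin. We simulate the sources from examples $(x,f(x))$.

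A source of level $j\ge3$ leaves layers $1$ and $2$ unchanged. Its label is a known function of $f(x)$ and of the new thresholds, so it can be simulated exactly. With single neurons of weight $1/4$ in the added layers, this handles restriction 2, since $L-1\ge3$.

For restriction 1, let layer $3$ consist of $h=\mathrm{sign}(f/8)$ and $h'=\mathrm{sign}(f/4)$. Let layer $4$ compute $\mathrm{sign}((2h-h')/12)=f$, and let any later layers copy this value with weight $1/4$. The weight matrices satisfy

$$W_4W_3=\tfrac1{12}\big(\tfrac28-\tfrac14\big)=0.$$

A uniform threshold gives $\mathbb E\,\mathrm{sign}(a+b)=2a$. So a source of level $j\le2$ has mean label

$$2^{L-j+1}\,W_L\cdots W_j\,h^{(j-1)}(x)=0,$$

where $h^{(j-1)}$ is the output of layer $j-1$. A single example from such a source is an instance together with an independent fair coin, and can be simulated exactly.

For restriction 3, let each of the layers $3,\dots,L$ be one neuron with weight $1/(4d)$. In a source of level $1$ or $2$, all their thresholds are uniform. If one of them exceeds $1/(4d)$ in absolute value, the source is a constant determined by these thresholds, and can be simulated. The opposite event has probability $(2d)^{-(L-2)}$. With at most $d^{L-2}$ tasks, the simulation thus fails with probability at most $2^{-(L-2)}\le1/4$.

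In every case, an algorithm obeying the restriction would learn $f$ in polynomial time from its examples alone, with probability at least $9/10-1/4$. Repetition and validation on fresh examples turn it into a polynomial-time PAC learner. By Klivans & Sherstov (2009), this contradicts the lattice assumption. $\square$
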